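\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the convergence theorem for adaptive algorithms with additional momentum steps and shifted updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alecsa proved a non-convex convergence theorem for a stochastic accelerated method with two inertial sequences and random entrywise stepsizes. That proof, like the earlier one of Ghadimi and Lan for scalar stepsizes, expands the momentum over the whole past of the algorithm. We prove the theorem, with the same constants, by examining a single iteration. The next value of a potential is bounded by a quadratic polynomial in the stochastic gradient. The value of this polynomial at the true gradient gives the descent term of the theorem, and its Hessian gives the noise term. The argument needs only entrywise hypotheses, which removes a dimension factor and a momentum factor from the noise term. It also applies to vector-valued momentum, a case left open in the original paper, and it yields the rates for AMSGrad stepsizes that depend on the current sample.
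\end{abstract}

\section{Preliminaries}
The problem under study is
\begin{equation}\tag{OptPb}
\min_{x\in\R^d} F(x)=\E[f(x;\xi)],
\end{equation}
where $F$ is smooth, need not be convex, and is known only through noisy evaluations of its gradient. Alecsa \cite{Alecsa} introduced for this problem the \emph{2 Steps Accelerated Gradient Method}, recalled below as \eqref{alg}. The main theorem of that paper \cite[Theorem 6]{Alecsa} bounds the expected squared gradients along the iterates, over both a finite and an infinite horizon. Our purpose is to give a simpler proof of the full statement. The only result on smooth functions that we quote is the classical descent inequality.

\subsection{Related works}
\textbf{Stochastic gradient descent-type optimizers}\\
The standard non-convex analysis of SGD \cite{GL13} applies the descent inequality, averages out the noise and telescopes. Variants of SGD are often treated by adding a squared distance to the objective. Reddi et al.\ \cite{SVRG} do this for SVRG, with weights computed backwards from a zero terminal value, and we borrow this way of choosing weights. The error-feedback framework of Stich and Karimireddy \cite{SK} is also close in spirit: it follows a virtual SGD sequence together with an error vector, and it separates the mean of the error from its variance.

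\medskip\noindent
\textbf{Accelerated first-order algorithms}\\
Ghadimi and Lan \cite{GL16} proved the theorem for one inertial sequence and deterministic scalar stepsizes. The proof in \cite{Alecsa} extends theirs, and it is the only proof of the general statement that we know. Both proofs write the gap between two sequences of iterates as a sum over all past gradients, normalize the weights of that sum, apply Jensen's inequality, and exchange a double summation.

Potentials containing a squared momentum term are well established, see Liu, Gao and Yin \cite{LGY} and Defazio \cite{Defazio}. The one closest to ours is that of Liu and Yuan \cite{LY}, who add the squared velocity to the objective at an SGD-like auxiliary point. They allow a more general noise model, but take constant momentum and sufficiently small scalar stepsizes. Their argument uses two free parameters in Young's inequality and a transfer of gradient norms between two sequences. More recently, Wang and Yurtsever \cite{WY} treated a general momentum scheme, with constant parameters in the non-convex case, and Chae and Kim \cite{CK} used a potential with time-varying weights for Schedule-Free SGD. These works prove different statements, which do not contain the theorem of \cite{Alecsa}.

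\medskip\noindent
\textbf{First-order adaptive methods}\\
AMSGrad is due to Reddi, Kale and Kumar \cite{AMSGrad}. Its stepsize is correlated with the current sample. Chen et al.\ \cite{Chen} and Zhou et al.\ \cite{Zhou} deal with this by passing to the preceding stepsize and telescoping the differences. We use their device for Corollary \ref{cor} only. Table \ref{tab} compares the closest analyses.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Articles & Momentum & Stepsizes & Method\\
\midrule
Ghadimi \& Lan (2016) \cite{GL16} & time-varying & scalar & expansion over the past\\
Alecsa (2021) \cite{Alecsa} & time-varying & random, entrywise & expansion over the past\\
Liu \& Yuan (2022) \cite{LY} & constant & scalar & potential\\
Chae \& Kim (2026) \cite{CK} & prescribed schedule & scalar & potential\\
This paper & time-varying, entrywise & random, entrywise & potential\\
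\bottomrule
\end{tabular}
\caption{Closest non-convex analyses}\label{tab}
\end{table}

\subsection{Notations}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Products, quotients, powers and inequalities of vectors are entrywise, and a scalar is identified with a constant vector when needed. Thus $uv$ is the Hadamard product, $\|uv\|^2=\langle u^2,v^2\rangle$, and $u^2\le\|u\|^2$. Relations between random quantities hold almost surely.

\subsection{Organization of the paper}
Section \ref{sec:alg} recalls the algorithm and defines the weights of the potential. Section \ref{sec:ass} lists the assumptions, and Section \ref{sec:conv} states the descent lemma and the main theorem. Section \ref{sec:ex} concerns AMSGrad stepsizes, and Section \ref{sec:concl} concludes. The proofs are in the Appendix, Section \ref{sec:app}, of which only the first two subsections are needed for the main theorem.

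\subsection{The proposed proof}
The argument runs as follows.
\begin{itemize}
\item We add to the objective a multiple of the squared gap between the two sequences of iterates. After one iteration, this potential is at most $q(g)$, where $g$ is the stochastic gradient and $q$ is a quadratic polynomial.
\item At the true gradient, $q$ lies below the current potential by the required descent term.
\item Since $q$ is quadratic, centred noise raises its mean by at most half the largest Hessian eigenvalue times the variance. A telescoping sum ends the proof.
\end{itemize}

\section{The accelerated method seen as a gradient step with a contracting gap}\label{sec:alg}
Starting from $\theta_1,w_1\in\R^d$, the method of \cite{Alecsa} computes, for $n\ge1$,
\begin{equation}\label{alg}\tag{2SAGM}
\begin{cases}
z_n=(1-\tilde\gamma_n)\theta_n+\tilde\gamma_n w_n,\\
y_n=(1-\mu_n)\theta_n+\mu_n w_n,\\
w_{n+1}=w_n-\lambda_n g_n,\\
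\theta_{n+1}=y_n-\alpha_n g_n.
\end{cases}
\end{equation}
Here $g_n$ is a stochastic gradient at the shifted point $z_n$. The positive stepsizes $\lambda_n,\alpha_n\in\R^d$ and the coefficients $\tilde\gamma_n\in\R^d$ may be random, while the $\mu_n$ are deterministic real numbers. Throughout, $\tilde\gamma_1=\mu_1=1$ and $\mu_n\in(0,1)$ for $n\ge2$.

Put $e_n:=\theta_n-w_n$ and $\rho_n:=\lambda_n-\alpha_n$. By subtraction,
\begin{equation}\label{gap}
z_n-w_n=(1-\tilde\gamma_n)e_n,\qquad e_{n+1}=(1-\mu_n)e_n+\rho_n g_n .
\end{equation}

Fix a final iteration $N$ and a constant $B\ge0$. The theorem is stated in terms of
\[
\Gamma_n:=\prod_{j=2}^n(1-\mu_j),\qquad C_{n,N}:=\sum_{j=n}^N\Gamma_j .
\]
Our weights are $b_0:=0$ and $b_n:=B\,C_{n+1,N}/\Gamma_n$ for $1\le n\le N$, so that $b_N=0$. For $1\le n\le N$ they satisfy
\begin{equation}\label{weights}
B+b_n=\frac{B\,C_{n,N}}{\Gamma_n},\qquad (1-\mu_n)(B+b_n)=b_{n-1}.
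\end{equation}
The second identity follows from the first and $\Gamma_n=(1-\mu_n)\Gamma_{n-1}$ when $n\ge2$, and it reads $0=0$ when $n=1$.

\section{The assumptions setting}\label{sec:ass}
Let $(\F_n)_{n\ge1}$ be a filtration and let $\delta_n:=g_n-\nabla F(z_n)$. The assumptions are those of \cite{Alecsa}, with constants $L,\sigma>0$.
\begin{center}
\fbox{$(A_1)$\quad $F\ge\underline M$ for some $\underline M\in\R$.}\\[4pt]
\fbox{$(A_2)$\quad $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$ for all $x,y\in\R^d$.}\\[4pt]
\fbox{$(A_3)$\quad $\E[g_n\mid\F_n]=\nabla F(z_n)$.}\\[4pt]
\fbox{$(A_4)$\quad $\E[\|\delta_n\|^2\mid\F_n]\le\sigma^2$.}\\[4pt]
\fbox{$(A_5)$\quad $w_n$, $z_n$, $\lambda_n$ and $\alpha_n$ are $\F_n$-measurable.}
\end{center}
We set $\overline M:=\E[F(w_1)]-\underline M$, which is understood to be finite. Assumption $(A_2)$ gives the descent inequality \cite[Lemma 1.2.3]{Nesterov}:
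\begin{equation}\label{DL}\tag{DL}
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2\qquad\text{for all }x,y\in\R^d .
\end{equation}
Under $(A_5)$, the vector $(1-\mu_n)e_n$ is also $\F_n$-measurable. Indeed, it vanishes for $n=1$, and the induction step follows from \eqref{gap} because $g_n=(w_n-w_{n+1})/\lambda_n$ is $\F_{n+1}$-measurable.

\section{Convergence guarantees}\label{sec:conv}
We begin with a descent property of the non-negative potential
\[
V_n:=F(w_n)-\underline M+\frac L2\,b_{n-1}\|e_n\|^2,\qquad 1\le n\le N+1 .
\]

\begin{lemma}\label{lem}
Assume $(A_1)$--$(A_5)$. Suppose that for $1\le n\le N$ there are numbers $m_n,R_n>0$ such that, entrywise,
\begin{equation}\label{H}\tag{H}
(1-\tilde\gamma_n)^2\le B(1-\mu_n),\qquad
\lambda_n-L\lambda_n^2-\frac{Lb_n}{2\mu_n}\rho_n^2\ge m_n,\qquad
\lambda_n^2+b_n\rho_n^2\le R_n .
\end{equation}
Then, for $1\le n\le N$,
\begin{equation}\label{step}
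\E[V_{n+1}\mid\F_n]+m_n\|\nabla F(z_n)\|^2\le V_n+\frac L2\sigma^2R_n ,
\end{equation}
and consequently
\begin{equation}\label{sum}
\sum_{n=1}^N m_n\,\E\|\nabla F(z_n)\|^2\le\overline M+\frac L2\sigma^2\sum_{n=1}^N R_n .
\end{equation}
\end{lemma}

The main theorem is a special case.

\begin{theorem}[{\cite[Theorem 6]{Alecsa}}]\label{thm}
Consider \eqref{alg} under $(A_1)$--$(A_5)$, and let $\|1-\tilde\gamma_n\|^2/(1-\mu_n)\le B$ for $n\ge2$. Suppose that for $1\le n\le N$ there are numbers $m_n,R_n>0$ such that
\begin{align}
\lambda_n-L\lambda_n^2-\frac{LB}{2}\,\frac{C_{n,N}}{\mu_n\Gamma_n}(\lambda_n-\alpha_n)^2&\ge m_n,\label{D}\\
\|\lambda_n\|^2+B\,\frac{C_{n,N}}{\mu_n\Gamma_n}\|\lambda_n-\alpha_n\|^2&\le R_n.\label{R}
\end{align}
Then \eqref{sum} holds, and
\begin{equation}\label{rate}
\E\Big[\min_{1\le n\le N}\|\nabla F(z_n)\|^2\Big]\le
\frac{\overline M+\frac L2\sigma^2\sum_{n=1}^N R_n}{\sum_{n=1}^N m_n}.
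\end{equation}
Suppose further that \eqref{D} and \eqref{R} hold for every $N$, with a sequence $(m_n)_{n\ge1}$ and with $R_n=R_{n,N}$ allowed to depend on $N$. If $S:=\lim_{N\to\infty}\sum_{n=1}^N R_{n,N}<\infty$, then
\begin{equation}\label{series}
\sum_{n=1}^{\infty} m_n\,\E\|\nabla F(z_n)\|^2\le\overline M+\frac L2\sigma^2S<\infty .
\end{equation}
\end{theorem}

\begin{remark}
The statement in \cite{Alecsa} also asks that $\tilde\gamma_n$, $\lambda_n$, $\alpha_n$, $\Gamma_n$ and $C_{n,N}$ be bounded. Once $B$ and $R_n$ are given, these conditions are not needed. Moreover, \eqref{H} asks less than the hypotheses of Theorem \ref{thm}: it involves single entries instead of Euclidean norms, and its condition on $R_n$ has no factor $1/\mu_n$. In particular it covers the variant for scalar $\tilde\gamma_n$ in \cite[Remark 5]{Alecsa}, and the setting of \cite{GL16}, where $\tilde\gamma_n=\mu_n$ and $B=1$.
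\end{remark}

The conclusions of \cite{Alecsa} leave vector-valued $\mu_n$ for future research, because of the use of Jensen's inequality over the past. The one-step argument handles this case directly.

\begin{proposition}\label{prop}
Let $\mu_n\in\R^d$ be deterministic, with $\mu_1=1$ and $0<\mu_n<1$ for $n\ge2$. Read \eqref{alg} and the definitions of $\Gamma_n$, $C_{n,N}$ and $b_n$ entrywise. Then Lemma \ref{lem} holds with $V_n:=F(w_n)-\underline M+\frac L2\langle b_{n-1},e_n^2\rangle$.
\end{proposition}

\section{Examples of adaptive momentum methods}\label{sec:ex}
This section is not used in the proof of Theorem \ref{thm}. It treats the optimizer for which that theorem was designed.

\begin{example}[{\cite[Example 10]{Alecsa}}]\label{ex}
Fix $\mu,\beta_2\in(0,1)$ and positive numbers $M,\nu,\varepsilon,\eta_1,\eta_2,\dots$. Take $\mu_n=\mu$ for $n\ge2$, put $v_0=\tilde v_0=0$, and let
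\[
\tilde v_n=\beta_2\tilde v_{n-1}+(1-\beta_2)g_n^2,\qquad
v_n=\max\{v_{n-1},\tilde v_n\},\qquad
\alpha_n=\frac{\nu\eta_n}{\varepsilon+\sqrt{v_n}},\qquad
\lambda_n=M\alpha_n .
\]
Here $b_n=B\sum_{k=1}^{N-n}(1-\mu)^k\le B/\mu$. The last condition in \eqref{H} therefore holds with
\[
R_n=\Big(\frac{\nu\eta_n}{\varepsilon}\Big)^2\Big(M^2+\frac{B(M-1)^2}{\mu}\Big).
\]
The value used in \cite{Alecsa} has an additional factor $d$, and $\mu^2$ in place of $\mu$.
\end{example}

\begin{remark}
Since $v_n$ depends on $g_n$, these stepsizes do not satisfy $(A_5)$ in general. For instance, let $d=1$ and $F'(z_1)=2$, and let $g_1$ be uniform on $\{1,3\}$. Then $\alpha_1$ determines $g_1$, so $(A_5)$ would give $\E[g_1\mid\F_1]=g_1\ne2$, contrary to $(A_3)$. The difficulty disappears if $v_{n-1}$ replaces $v_n$ in $\alpha_n$. For the algorithm as written, the rates of \cite[Corollary 11]{Alecsa} need an additional argument.
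\end{remark}

The pathwise part of the proof of Lemma \ref{lem} supplies that argument, under the bounded gradient assumption which \cite{Alecsa} also makes for this example.

\begin{corollary}\label{cor}
In Example \ref{ex}, assume $(A_1)$--$(A_3)$, $\|g_n\|\le K$ and $(1-\tilde\gamma_n)^2\le B(1-\mu_n)$. In place of $(A_5)$, assume only that $z_n,g_1,\dots,g_{n-1}$ are $\F_n$-measurable. Then
\[
\E\Big[\min_{1\le n\le N}\|\nabla F(z_n)\|^2\Big]\le
\frac{K+\varepsilon}{M\nu\sum_{n=1}^N\eta_n}
\Big(\overline M+\frac{M\nu dK^2}{\varepsilon}\max_{n\le N}\eta_n+Q\sum_{n=1}^N\eta_n^2\Big),
\]
where $Q:=L(\nu K/\varepsilon)^2\big(M^2+B(M-1)^2/(2\mu^2)\big)$. For every $C>0$, this bound is $\mathcal O(1/\sqrt N)$ if $\eta_n=C/\sqrt N$, and $\mathcal O(\log N/\sqrt N)$ if $\eta_n=C/\sqrt n$.
\end{corollary}

\section{Conclusions}\label{sec:concl}
\subsection{Findings}
Theorem \ref{thm} follows from the usual proof for SGD together with the two elementary inequalities \eqref{young} and \eqref{convex} below. The closed formula for the gap, the normalization of its weights, Jensen's inequality over the past and the exchange of summations are no longer needed, and neither are the three auxiliary propositions of \cite{Alecsa}. The noise is averaged out in the iteration where it appears, so no cross terms are carried along. There are no free parameters to tune. The proof also explains the hypotheses: \eqref{D} makes the potential decrease under an exact gradient, and \eqref{R} bounds the curvature of its quadratic majorant.

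\subsection{Research limitations}
\begin{itemize}
\item The individual tools are known. The recursion \eqref{gap} and the estimate \eqref{young} come from \cite{GL16,Alecsa}, and potentials of this shape appear in \cite{SVRG,LY,CK}. Our contribution is the choice of weights \eqref{weights} and the reduction of the whole theorem to one quadratic polynomial.
\item We do not claim that the constants are optimal. The bound of Corollary \ref{cor} still contains $d$.
\end{itemize}

\subsection{Recommendations for future research}
The weight $b_n$ depends on $\mu_{n+1},\dots,\mu_N$, so our proof, like the earlier ones, uses the fact that the sequence $(\mu_n)$ is fixed in advance. It would be interesting to find an equally precise statement when this sequence is chosen from the observed gradients.

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma \ref{lem}}
Fix $n$, omit this index from $w,z,e,g,\delta,\lambda,\rho,\mu,b$, and write $h:=\nabla F(z)$. By \eqref{DL} and \eqref{gap} we have $V_{n+1}\le q(g)$, where
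\[
q(p):=F(w)-\underline M-\langle\nabla F(w),\lambda p\rangle+\frac L2\|\lambda p\|^2+\frac{Lb}{2}\|(1-\mu)e+\rho p\|^2,\qquad p\in\R^d .
\]

\noindent\underline{\textbf{Step I.}} By $(A_2)$, \eqref{gap} and the first condition in \eqref{H},
\begin{equation}\label{young}
\langle h-\nabla F(w),\lambda p\rangle\le L\|z-w\|\,\|\lambda p\|\le\frac L2B(1-\mu)\|e\|^2+\frac L2\|\lambda p\|^2 .
\end{equation}
By convexity of $\|\cdot\|^2$, applied to the two points $e$ and $\rho p/\mu$,
\begin{equation}\label{convex}
\|(1-\mu)e+\rho p\|^2\le(1-\mu)\|e\|^2+\frac1\mu\|\rho p\|^2 .
\end{equation}
Insert both bounds in $q$. The coefficient of $\|e\|^2$ becomes $\frac L2(1-\mu)(B+b)$, which equals $\frac L2b_{n-1}$ by \eqref{weights}. Hence
\begin{equation}\label{path}
q(p)\le V_n-\langle h,\lambda p\rangle+L\|\lambda p\|^2+\frac{Lb}{2\mu}\|\rho p\|^2 .
\end{equation}
At $p=h$, the second condition in \eqref{H} gives $q(h)\le V_n-m_n\|h\|^2$.

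\medskip
\noindent\underline{\textbf{Step II.}} Since $q$ is quadratic and $g=h+\delta$,
\[
q(g)=q(h)+\langle\nabla q(h),\delta\rangle+\frac L2\langle\lambda^2+b\rho^2,\delta^2\rangle .
\]
By Section \ref{sec:ass}, $q(h)$ and $\nabla q(h)$ are $\F_n$-measurable. Thus $(A_3)$, $(A_4)$ and the third condition in \eqref{H} give
\[
\E[V_{n+1}\mid\F_n]\le q(h)+\frac L2\sigma^2R_n .
\]
(No further integrability is needed: $V_{n+1}\ge0$, and one may argue on each $\F_n$-measurable event $\{|q(h)|+\|\nabla q(h)\|\le k\}$.) With Step I, this proves \eqref{step}. Take expectations in \eqref{step} and sum over $n$. Since $\E V_1=\overline M$ and $V_{N+1}\ge0$, we obtain \eqref{sum}. \qed

\subsection{Proof of Theorem \ref{thm}}
We have $u^2\le\|u\|^2$ for every vector $u$, and $\mu_n\le1$. Also $b_n\le B\,C_{n,N}/\Gamma_n$ by \eqref{weights}. The hypotheses therefore imply \eqref{H}, whose first condition holds for $n=1$ because $\tilde\gamma_1=1$. Lemma \ref{lem} now gives \eqref{sum}. Bounding each $\|\nabla F(z_n)\|^2$ from below by the minimum gives \eqref{rate}, and letting $N\to\infty$ in \eqref{sum} gives \eqref{series}. \qed

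\subsection{Proof of Proposition \ref{prop}}
The identities \eqref{gap} and \eqref{weights} hold in each entry. In the proof of Lemma \ref{lem}, the last term of $q$ becomes $\frac L2\langle b,((1-\mu)e+\rho p)^2\rangle$. In \eqref{young} we use $\|z-w\|^2\le\langle B(1-\mu),e^2\rangle$, and we replace \eqref{convex} by its entrywise form
\[
((1-\mu)e+\rho p)^2\le(1-\mu)e^2+\rho^2p^2/\mu .
\]
These bounds give
\[
q(h)\le V_n-\Big\langle\lambda-L\lambda^2-\frac{Lb}{2\mu}\rho^2,\,h^2\Big\rangle\le V_n-m_n\|h\|^2 .
\]
Step II is unchanged. \qed

\subsection{Proof of Corollary \ref{cor}}
Put $h_n:=\nabla F(z_n)$ and $s_n:=1/(\varepsilon+\sqrt{v_n})$. By $(A_3)$ we have $\|h_n\|\le K$. By induction, $0\le\tilde v_n\le K^2$ and $0\le v_{n-1}\le v_n\le K^2$, so
\[
\frac1{K+\varepsilon}\le s_n\le s_{n-1}\le\frac1\varepsilon .
\]
The inequalities $V_{n+1}\le q(g_n)$ and \eqref{path} use no measurability and only the first condition in \eqref{H}. Take $p=g_n$ in \eqref{path}. Since $b_n/\mu_n\le B/\mu^2$ and $\|\alpha_ng_n\|\le\nu\eta_nK/\varepsilon$,
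\begin{align*}
V_{n+1}&\le V_n-M\nu\eta_n\langle h_n,s_ng_n\rangle+Q\eta_n^2\\
&\le V_n-M\nu\eta_n\langle h_n,s_{n-1}g_n\rangle+M\nu\eta_nK^2\langle1,s_{n-1}-s_n\rangle+Q\eta_n^2 .
\end{align*}
The vectors $h_n$ and $s_{n-1}$ are bounded and $\F_n$-measurable, so $(A_3)$ gives
\[
\E\langle h_n,s_{n-1}g_n\rangle=\E\langle s_{n-1},h_n^2\rangle\ge\frac{\E\|h_n\|^2}{K+\varepsilon}.
\]
The terms $\langle1,s_{n-1}-s_n\rangle$ are non-negative and their sum is at most $d/\varepsilon$. Taking expectations and summing, we obtain
\[
\frac{M\nu}{K+\varepsilon}\sum_{n=1}^N\eta_n\,\E\|h_n\|^2\le\overline M+\frac{M\nu dK^2}{\varepsilon}\max_{n\le N}\eta_n+Q\sum_{n=1}^N\eta_n^2 ,
\]
which implies the stated bound. For both choices of $\eta_n$ we have $\sum_{n\le N}\eta_n\ge C\sqrt N$ and $\max_{n\le N}\eta_n\le C$. Finally, $\sum_{n\le N}\eta_n^2$ equals $C^2$ for the first choice and is at most $C^2(1+\log N)$ for the second. \qed

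\end{document}
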